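\documentclass[reqno,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Var{{\rm Var}}
\def\eps{\varepsilon}
\def\QED{\hfill$\square$\vskip 3mm}

\begin{document}

\title{On the $3/2$ Law for an Overloaded M/M/1 Queue\\ with Fading Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
{\renewcommand{\thefootnote}{}
\footnotetext{AMS classification: Primary 60K25; secondary 60G55, 82C27}
\footnotetext{Key words and phrases: M/M/1 queue, age-dependent priority, waiting time, power law, integral test}}

\begin{center}\begin{minipage}{11cm}
{\bf Abstract}: Letters arrive faster than they can be answered, and the letter of highest current priority is answered first. Priorities are i.i.d.\ non-increasing functions of age, almost surely without ties. We prove that the waiting time of the $n$-th answered letter has a limit in law $W$, and that $\P(W>t)$ is either of exact order $t^{-1/2}$ (the $3/2$ law of Oliveira and Barab\'asi) or is $o(t^{-1/2})$. We then take the priority at age $a$ to be a random importance, whose density has bounded logarithmic derivative, plus a bounded novelty bonus $g(a)\downarrow0$. The $3/2$ law holds for a bonus of any amplitude if $\int^\infty g(a)a^{-1/4}da<\infty$. If the amplitude is small and the density decreases at least at an exponential rate on the relevant range, then the law holds {\it if and only if} $\int^\infty g(a)a^{-1/2}da<\infty$.
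\end{minipage}\end{center}

\vskip 5mm
\section{Introduction and statement of the results}

Darwin and Einstein replied to less than a third of their mail. Oliveira and Barab\'asi \cite{OB} found that the delays of their replies have a density close to $t^{-3/2}$, and proposed an overloaded priority queue, in the spirit of \cite{Ba}, as the explanation. Wang and Wu \cite{WW} asked whether the priority rules of ordinary people really produce such a power law in overload.

The answer is known for two extreme rules. If each letter has a fixed random importance and the most important one is answered first, then the exponent is $3/2$. This was derived by Grinstein and Linsker \cite{GL1,GL2}; see also \cite{GC,FS}. If the newest letter is answered first, then the density decays exponentially \cite{WW}. Both results rest on the same fact: the number of letters ahead of a given one is a random walk.

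A real correspondent cares about both importance and novelty. Letters then overtake one another as they age, and the random walk is lost. Blanchard and Hongler \cite{BH} studied priorities that grow with age, through a population equation and a heavy traffic approximation. Jo, Pan and Kaski \cite{JPK} let the priority of a single task grow or decay, while its competitors have random priorities. We know of no result on the waiting time tail of an overloaded queue in which all letters have random, fading priorities. In this paper we prove a dichotomy for all such rules without ties. For a small additive novelty bonus and a regular importance density, we also find exactly how fast novelty must fade for the $3/2$ law to survive.

Here is the model. Letters arrive in a Poisson process of rate $\lambda$. Replies are made at the points of an independent Poisson process of rate $\mu$, which we call {\it epochs}. We choose the unit of time so that $\mu=1$, and {\it we assume throughout that $\lambda>1$}. The letters carry i.i.d.\ marks, and $\nu$ denotes $\lambda$ times their law. A letter with mark $u$ and age $a\ge0$ has priority $\pi(u,a)\in\R$. At each epoch the waiting letter of highest priority, if there is one, is answered and leaves the mailbox. While the mailbox is non-empty, the epochs are the starting times of the services in a non-preemptive M/M/1 queue.

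We call the measurable function $\pi$ a {\it fading rule} if it is non-increasing in $a$ and, for every $\ell\in\R$, the set $\{\pi=\ell\}$ is null for $\nu(du)\,da$. The second condition excludes ties. The two rules above are $\pi=u$ with $\nu$ atomless, and $\pi=-a$.

Let $W_n$ be the waiting time of the $n$-th answered letter when the mailbox starts empty at time $0$. We extend both Poisson processes to all of $\R$.

\begin{propos}\label{p1}
Consider any fading rule.

i) As $r\to\infty$, the mailbox started empty at time $-r$ increases to a stationary mailbox, in which a.s.\ every epoch answers a letter.

ii) Let $W$ be the age of the letter of highest priority in the stationary mailbox at time $0$. Then the law of $W_n$ converges to that of $W$ in total variation.
\end{propos}

We write $F\asymp G$ if $F/G$ is bounded above and below by positive constants. We say that {\it the $3/2$ law holds} if $\P(W>t)\asymp t^{-1/2}$ for $t\ge1$. This is the integrated form of a density of order $t^{-3/2}$.

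Insert one extra epoch at time $0$ in the stationary system. Some replies are then made earlier. Let $p$ be the probability that the set of letters that are ever answered nevertheless stays the same.

\begin{thm}\label{th1}
For every fading rule, $\P(W>t)\le 8/\sqrt t$ for all $t>0$. If $p>0$, then the $3/2$ law holds. If $p=0$, then $\P(W>t)=o(t^{-1/2})$ as $t\to\infty$.
\end{thm}

Our main results decide between the two cases for the {\it additive rules}
\begin{equation}\label{add}
\pi(u,a)=u+g(a).
\end{equation}
Here $u\in\R$ is the {\it importance} of the letter. The {\it bonus} $g:[0,\infty)\to[0,\infty)$ is non-increasing and tends to $0$. We assume:

\vskip2mm
{\bf (A)} $\nu(du)=f(u)\,du$, where $f$ is positive and $C^1$ on $\R$, and $|f'|\le Af$ for a constant $A$.

\begin{thm}\label{th2}
Consider the rule (\ref{add}) under (A).

i) If $\int_1^\infty g(a)a^{-1/4}da<\infty$, then the $3/2$ law holds.

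ii) There is $\kappa>0$, depending only on $f$, such that the $3/2$ law holds whenever
$$\|g\|:=g(0)+\int_1^\infty g(a)a^{-1/2}da\le\kappa .$$

iii) If $g(a)=O(a^{-\gamma})$ with $0<\gamma\le2$, then $\E(W^{1/\gamma})=\infty$.
\end{thm}

Define $u_c$ by $\int_{u_c}^\infty f=1$. We will see that the stationary system never answers a letter of importance below $u_c-g(0)$. For the converse we need $f$ to decrease on the remaining range:

\vskip2mm
{\bf (B)} $f'\le -A_0f$ on $[u_c-g(0),\infty)$ for a constant $A_0>0$.

\begin{thm}\label{th3}
Consider the rule (\ref{add}) under (A) and (B).

i) If $\int_1^\infty g(a)a^{-1/2}da=\infty$, then $\P(W>t)=o(t^{-1/2})$.

ii) If $g(a)\asymp a^{-\gamma}$ for $a\ge1$, with $0<\gamma<1/2$, then
$$\liminf_{t\to\infty}t^\beta\,\P(W>t)=0\quad\text{for every }\beta<\frac6{11+2\gamma}.$$
\end{thm}

Theorems \ref{th2} ii) and \ref{th3} i) give the following integral test.

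\begin{corol}\label{c1}
Assume (A), and that $f'\le-A_0f$ on $[u_c-\delta,\infty)$ for some $A_0,\delta>0$. For every bonus $g$ there is $K_0>0$ such that, for $0<K\le K_0$, the rule $u+Kg(a)$ obeys the $3/2$ law if and only if
$$\int_1^\infty\frac{g(a)}{\sqrt a}\,da<\infty .$$
\end{corol}

\begin{rema}{\rm
The corollary applies, for example, to logistic importance when $\lambda>2$. The response rates in \cite{OB} correspond to $\lambda\approx3.1$ and $\lambda\approx4.2$.}
\end{rema}

\begin{rema}{\rm
In the setting of Theorem \ref{th3} ii), suppose that $\P(W>t)=t^{-\beta+o(1)}$. Then $1/2<6/(11+2\gamma)\le\beta\le1/\gamma$. So an arbitrarily small bonus can rule out the exponent $3/2$ and still leave a heavy tail. We do not prove that such a $\beta$ exists.}
\end{rema}

\begin{rema}{\rm
We expect Theorem \ref{th2} ii) to hold whenever $\|g\|<\infty$, but we have not proved this. For $g(a)=K(1+a)^{-\gamma}$ with $\gamma>1/2$, the case left open is that of large $K$ and $\gamma\le3/4$.}
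\end{rema}

To compare with \cite{WW}, take $g(a)=K/(1+a)$. As $K\to\infty$, any two given letters come to be ranked last in first out, and that rule has an exponential tail. Yet under (A) the $3/2$ law holds for every finite $K$ and every $\lambda>1$. Wang and Wu suggested that Darwin and Einstein ignored just enough mail to make their queues critical. By Theorem \ref{th2} i), even a correspondent with a strong preference for new letters needs no such tuning.

Several ideas in the proofs are borrowed. The stationary mailbox is built by the scheme of Loynes \cite{Lo}, as Formentin and Swart \cite{FS} did for fixed priorities. Our ``carrier'' is the second class particle of interacting particle systems. Deducing a heavy tail from diffusive fluctuations is familiar from Poisson matching \cite{HPPS}. The threshold $\gamma=1/2$ is analogous to the Harris criterion \cite{Ha}, and our change of measure follows the idea of \cite{CCFS}. The integral in Corollary \ref{c1} resembles Hirsch's test \cite{Hi} for the maximum of a random walk.

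\vskip5mm
\section{Proofs}

Let $\omega$ be the Poisson process of all letters and epochs, and let $dz$ be its intensity. For a functional $F$, put $D_zF=F(\omega+\delta_z)-F(\omega)$. Call $F$ {\it increasing} if it does not decrease when a letter is added or an epoch is removed. We use three standard facts \cite[Theorems 4.1, 18.7 and 20.4]{LP}.
\begin{itemize}
\item The Mecke formula: $\E\sum_{z\in\omega}F(z,\omega)=\int\E F(z,\omega+\delta_z)\,dz$.
\item The Poincar\'e inequality: $\Var(F)\le\int\E(D_zF)^2dz$ for $F\in L^2$.
\item The FKG inequality: increasing functionals in $L^2$ are non-negatively correlated.
\end{itemize}

We start with two deterministic observations. Ties, which have probability zero, are broken in favour of the later arrival. A letter is {\it above $\ell$} if its current priority exceeds $\ell$. An epoch is {\it $\ell$-idle} if it finds no waiting letter above $\ell$.

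\vskip2mm
{\bf (O1)} Once a letter is not above $\ell$, it never is again, and it has no further influence on the letters above $\ell$. So after an $\ell$-idle epoch, the letters above $\ell$ evolve as in a mailbox started empty.

\vskip2mm
{\bf (O2)} Suppose that one mailbox equals another plus one letter, called the {\it carrier}, and that both receive the same input. They answer the same letters until the carrier beats the top letter of the smaller mailbox at some epoch. The larger mailbox then answers the carrier. The smaller one answers its own top letter, which becomes the new carrier. We call this a {\it hop}. (If the smaller mailbox is empty, the two merge.)
\vskip2mm

The priority of the carrier never increases. An epoch is $\ell$-idle for just one of the two mailboxes only when the carrier hops across $\ell$, and this happens at most once. Thus adding a letter or removing an epoch enlarges all later mailboxes by at most one letter. It destroys at most one $\ell$-idle epoch and creates none.

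By (O2), the set of letters waiting just before time $t$ in the mailbox started empty at $-r$ increases with $r$. Let $X_t$ be its limit, and let $L_t$ be the supremum of the priorities in $X_t$ at time $t$. Put
$$j(\ell)=\P(L_0\le\ell),\qquad \theta=\inf\{\ell:j(\ell)>0\}.$$
Unless stated otherwise, we work in this stationary system. Its $\ell$-idle epochs have intensity $j(\ell)$. Let $h_\ell(t)$ be the probability that $(0,t]$ contains one of them.

For the mailbox started empty at time $0$, let $I_\ell(t)$ be the number of $\ell$-idle epochs in $(0,t]$, and let $Q_\ell(t)$ be the number of waiting letters above $\ell$ at time $t$. Put
$$U_\ell(t)=\E I_\ell(t),\qquad R_\ell(t)=\E Q_\ell(t).$$
Let $Q_\ell(\infty)$ be the number of letters above $\ell$ in $X_0$, and let $R_\ell(\infty)$ be its mean.

\begin{lemma}\label{l1}
The function $j$ is a continuous distribution function on $\R$. For all $\ell$ we have $U_\ell(t)/t\to j(\ell)$ as $t\to\infty$, and for all $t>0$,
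\begin{gather}
U_\ell(t)-R_\ell(t)\le tj(\ell)\le U_\ell(t),\label{fs}\\
tj(\ell)\le h_\ell(t)\,(1+U_\ell(t))\le2tj(\ell).\label{hit}
\end{gather}
\end{lemma}

{\it Proof.} We have $U_\ell(t)=\int_0^t\P(Q_\ell(r)=0)\,dr$, and the integrand decreases to $j(\ell)$. This gives the limit and the second inequality in (\ref{fs}).

Now empty the mailbox at times $t,2t,\dots$. Each deleted letter above $\ell$ creates at most one $\ell$-idle epoch, and the other deleted letters create none. Hence $nU_\ell(t)\le U_\ell(nt)+nR_\ell(t)$. Dividing by $n$ and letting $n\to\infty$ gives the first inequality.

Let $H$ be the first $\ell$-idle epoch after $0$. By (O1) and the strong Markov property, given $H\le t$ the mean number of $\ell$-idle epochs in $[H,H+t]$ is $1+U_\ell(t)$. This number lies between the counts for $(0,t]$ and $(0,2t]$, which proves (\ref{hit}).

Since $\lambda>1$, the set $X_0$ is a.s.\ non-empty, so $j(-\infty)=0$. Each epoch that is not $\ell$-idle uses up a letter that arrived above $\ell$. Therefore
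\begin{equation}\label{top}
1-j(\ell)\le\nu\{u:\pi(u,0)>\ell\},
\end{equation}
and $j(+\infty)=1$.

The functions $U_\ell(t)$ and $R_\ell(t)$ are continuous in $\ell$, because the sets $\{\pi=\ell\}$ are null. So $j(\ell)=\inf_tU_\ell(t)/t$ is upper semicontinuous, and hence continuous at its zeros. Suppose that $j(\ell)>0$. By ergodicity there are $\ell$-idle epochs at arbitrarily early times, so $Q_\ell(\infty)<\infty$ a.s. The variables $Q_\ell(t)/t$, $t\ge1$, are uniformly integrable, so $R_\ell(t)/t\to0$. Thus the continuous minorants $(U_\cdot(t)-R_\cdot(t))/t$ of $j$ converge to $j$ at $\ell$. Hence $j$ is also lower semicontinuous at $\ell$.\QED

{\it Proof of Proposition \ref{p1}.} By Lemma \ref{l1}, a.s.\ $L_0>\theta$. Choose a rational $\ell\in(\theta,L_0)$. There is an $\ell$-idle epoch before time $0$. By (O1), all mailboxes started before it have the same finite, non-empty set of letters above $\ell$ at time $0$. So $X_0$ has a top letter, which is also the top letter of every mailbox started early enough. By the Mecke formula the same holds at every epoch. This proves i).

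Start empty at time $0$, and let $Z_n$ be the age of the letter answered at the $n$-th epoch ($0$ if there is none). Let $Z_n^m$ be the same quantity for the mailbox started empty just after the $m$-th epoch. Seen backwards from the $n$-th epoch, the input is that of $\omega$ seen backwards from time $0$. Hence, for fixed $m$ and $n\to\infty$, we have $\P(Z_n\ne Z_n^m)\to0$, and $Z_n^m\to W$ in total variation.

Let $N_m$ be the number of the first $m$ epochs that find the mailbox empty. It is independent of $(Z^m_n)_{n>m}$, and $N_\infty<\infty$ a.s.\ because $\lambda>1$. On $\{N_m=N_\infty\}$ we have $W_n=Z_{n+N_m}$ for $n>m$. Condition on $N_m$, let $n\to\infty$, and then let $m\to\infty$. This proves ii).\QED

By stationarity and Fubini's theorem, replies may be counted either at their epochs or at the arrival times of their letters. In particular, answered letters have intensity $1$. Let $N^-_t$ count the letters that arrive before $0$ and are answered in $(0,t]$. Let $N_t^+$ count those that arrive in $(0,t]$ and are answered after $t$. Their means are $\int_0^t\P(W>b)\,db$ and $\int_t^\infty\P(b-t\le W<b)\,db$, so
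\begin{equation}\label{cross}
\E N_t^-=\E N^+_t=\E(W\wedge t).
\end{equation}

For $\ell>\theta$, let $q^*_\ell$ be the probability that adding an epoch at time $0$ changes the set of $\ell$-idle epochs. Let $q_\ell(u)$ be the same probability for a letter with mark $u$, and put
$$\bar q_\ell=\int q_\ell(u)\,\nu(du),\qquad\sigma_\ell^2=q_\ell^*+\bar q_\ell .$$
An added letter changes this set only if it is answered. Hence $\bar q_\ell\le1$ and $\sigma_\ell^2\le2$.

\begin{lemma}\label{l2}
For $\ell>\theta$ and $t>0$,
\begin{equation}\label{key}
\P(W>t)\le j(\ell)+\frac{8\sqrt2\,\sigma_\ell}{t\,j(\ell)} .
\end{equation}
If $p=0$, then $\sigma_\ell\to0$ as $\ell\downarrow\theta$.
\end{lemma}

{\it Proof.} Let $F$ be the number of $\ell$-idle epochs in $(0,t]$. An added point $z$ changes the set of $\ell$-idle epochs by at most one element, and $(D_zF)^2$ is the indicator that this element lies in $(0,t]$. Integrating over the time of $z$ and using stationarity, we get $\Var(F)\le\sigma_\ell^2t$ from the Poincar\'e inequality. By Chebyshev's inequality,
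$$1-h_\ell(t)\le\frac{\sigma_\ell^2}{t\,j(\ell)^2}.$$

Write $\eta=j(\ell)$ and $\ell_0=\ell$. For $k\ge1$ choose $\ell_k$ with $j(\ell_k)=2^k\eta$ as long as $2^k\eta<1$, and let the next and last level be $+\infty$. If $W>t$ and $L_0>\ell_k$, then the top letter has waited above $\ell_k$ throughout $(-t,0)$. So this interval has no $\ell_k$-idle epoch, which is an increasing event. The event $\{L_0\le\ell_{k+1}\}$ is decreasing. The FKG inequality and $h_{\ell_k}\ge h_\ell$ give
$$\P(W>t)\le\eta+\sum_k2^{k+1}\eta\,(1-h_{\ell_k}(t))\le\eta+\frac2{t\eta}\sum_{k\ge0}2^k\min\{\sigma_\ell^2,\,2\cdot4^{-k}\}.$$
Splitting the last sum at $2^k=\sqrt2/\sigma_\ell$ bounds it by $4\sqrt2\,\sigma_\ell$. This proves (\ref{key}).

An extra epoch creates a carrier, namely the letter that it answers. We count this as a first hop, from priority $+\infty$. If there are finitely many hops, then the last carrier is answered only in the system with the extra epoch, and no other letter changes its status. If there are infinitely many, then both systems answer the same letters. So $p$ is the probability of infinitely many hops.

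Suppose that $p=0$. By the Mecke formula, a.s.\ the removal of any epoch of $\omega$ leads to finitely many hops. If an added letter is answered at an epoch $b$, then its effect after $b$ is that of removing $b$. So an added letter also leads to finitely many hops. Every hop lands at a priority greater than $\theta$. Hence no hop crosses $\ell$ when $\ell$ is close enough to $\theta$, and $\sigma_\ell\to0$ by dominated convergence.\QED

{\it Proof of Theorem \ref{th1}.} The bound $8/\sqrt t$ is trivial for $t\le16$. For $t>16$, take $j(\ell)=4/\sqrt t$ in (\ref{key}). It follows that
\begin{equation}\label{trunc}
\E(W\wedge t)\le16\sqrt t .
\end{equation}
If $p=0$, take $j(\ell)=\delta/\sqrt t$ instead. This gives $\limsup\sqrt t\,\P(W>t)\le\delta$ for every $\delta>0$.

Now let $p>0$ and $t\ge1$. Let $N$ be the number of epochs in $(0,t]$, and let $Y$ be the number of letters that arrive in $(0,t]$ and are ever answered. Then $F:=N-Y=N_t^--N_t^+$. By (\ref{cross}), $\E F=0$ and $\E|F|\le2\E(W\wedge t)$.

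An added epoch adds at most one letter to the answered set. An added letter changes this set only if it is answered, and then it displaces at most one other letter. So $|D_zY|\le1$, and $(D_zY)^2$ is at most the number of affected letters that arrive in $(0,t]$. Integrating as in Lemma \ref{l2} gives $\Var(Y)\le t+2t$. Hence $\E F^2\le8t$.

For an epoch added at $b\in(0,t]$ we have $D_bF\ge0$, and $D_bF=1$ with probability at least $p$. So $\E[F(N-t)]=\int_0^t\E D_bF\,db\ge pt$ by the Mecke formula. Also $\E(N-t)^4\le4t^2$. Splitting according to whether $|N-t|\le M\sqrt t$, and using the Cauchy--Schwarz inequality, we obtain
$$pt\le M\sqrt t\,\E|F|+\frac{\E[\,|F|(N-t)^2]}{M\sqrt t}\le2M\sqrt t\,\E(W\wedge t)+\frac{6t}M .$$
The choice $M=12/p$ gives $\E(W\wedge t)\ge p^2\sqrt t/48$. Choose $m$ with $p^2\sqrt m/48=17$. By (\ref{trunc}),
$$17\sqrt t\le\E(W\wedge mt)\le16\sqrt t+mt\,\P(W>t).$$
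Thus $\P(W>t)\ge1/(m\sqrt t)$.\QED

The next lemma also holds for every fading rule. It replaces the geometric law of the classical queue length.

\begin{lemma}\label{l3}
Let $Q=Q_\ell(t)$ with $0<t\le\infty$. For all integers $m,n\ge1$,
\begin{equation}\label{nbu}
\P(Q\ge m+n)\le\P(Q\ge m)\,\P(Q\ge n).
\end{equation}
Moreover, for $\ell>\theta$ and $t<\infty$,
\begin{equation}\label{hit2}
h_\ell(t)\,(1+R_\ell(\infty))\le4R_\ell(t)+3 .
\end{equation}
\end{lemma}

{\it Proof.} Let $Q^r$ be the number of letters above $\ell$ at time $0$ when only the input in $[-r,0)$ is used. It has the law of $Q_\ell(r)$, and by (O2) it increases with $r$ by unit steps. The first $r$ with $Q^r=m$, call it $r_m$, is a stopping time for the input read backwards.

Suppose that $Q^t\ge m$. Let $Q'$ be the number of letters above $\ell$ that the mailbox started at $-t$ holds just before time $-r_m$. Then $Q^t\le m+Q'$ by (O1) and (O2). Given the input in $[-r_m,0)$, the variable $Q'$ is stochastically smaller than $Q^t$. This proves (\ref{nbu}).

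For $\ell>\theta$, (\ref{nbu}) gives $R_\ell(\infty)\le m\sum_{k\ge0}\P(Q^\infty\ge m)^k=m/\P(Q^\infty<m)$. Take $m=\lfloor2R_\ell(t)\rfloor+1$, so that $\P(Q^t<m)\ge1/2$. If $(-t,0)$ contains an $\ell$-idle epoch, then $Q^\infty=Q^t$. This event and $\{Q^t<m\}$ are both decreasing, so $\P(Q^\infty<m)\ge h_\ell(t)/2$ by the FKG inequality. Hence $h_\ell(t)R_\ell(\infty)\le2m$, and (\ref{hit2}) follows.\QED

From now on we consider the rule (\ref{add}) under (A). Note that $f\le\int|f'|\le A\lambda$. Every letter of importance $u>\theta$ is answered, because $\ell$-idle epochs recur for $\theta<\ell<u$. Answered letters have intensity $1$, so $\theta\ge u_c$. Together with (\ref{top}) and Lemma \ref{l1}, this gives
$$u_c\le\theta\le u_c+g(0),\qquad j(\theta)=0 .$$
A letter of importance $u$ added at time $0$ is answered at the epoch
$$b_u=\inf\{\text{epochs }b>0:\ L_b<u+g(b)\},$$
where $L$ is computed without that letter. Put $S(a)=\P(b_{\theta-g(a)}\ge a)$. These events decrease in $a$ to $\{b_\theta=\infty\}$.

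\begin{lemma}\label{l4}
The function $j$ is Lipschitz with constant $C_0=A\lambda$. For a.e.\ $\ell>\theta$ and all $T,\eps>0$,
\begin{gather}
j'(\ell)\le C_0Tj(\ell)+C_0S(T),\label{der}\\
j(\theta+\eps)\le2\,\P\big(W>1/(2C_0\eps)\big).\label{old}
\end{gather}
Moreover, $\int_0^\infty S(a)\,da=\infty$.
\end{lemma}

{\it Proof.} Count replies by the arrival times of their letters and apply the Mecke formula. For measurable $\psi\ge0$ this gives
\begin{equation}\label{palm}
\E\psi(L_0,W)=\int f(u)\,\E[\psi(u+g(b_u),b_u);\,b_u<\infty]\,du .
\end{equation}
Apply the Mecke formula again, to the epoch $b_u=a$, and substitute $\ell=u+g(a)$. We find that $(L_0,W)$ has the density
$$w(\ell,a)=f(\ell-g(a))\,\P\big(L_a<\ell,\ b_{\ell-g(a)}\ge a\big).$$

Fix $\ell>\theta$, and let $H$ be the first $\ell$-idle epoch after $0$. Almost surely no epoch has $L_b=\ell$, so $b_{\ell-g(a)}\ge a$ implies $H\ge a$. The function $\P(L_a<\ell,H\ge a)$ is the density of $H$. Hence $\int w(\ell,a)\,da\le C_0$, which is the Lipschitz bound.

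For $a\ge T$, the event $b_{\ell-g(a)}\ge a$ also implies $b_{\theta-g(T)}\ge T$, and the latter depends only on the input before $T$. The same argument gives $\int_T^\infty w(\ell,a)\,da\le C_0S(T)$. The FKG inequality gives
\begin{equation}\label{wb}
w(\ell,a)\le C_0\,j(\ell)\,S(a)\le C_0\,j(\ell).
\end{equation}
These bounds prove (\ref{der}). By (\ref{wb}) we also have $\P(L_0\le\theta+\eps,W\le T)\le C_0\eps Tj(\theta+\eps)$, which gives (\ref{old}).

If $\int S<\infty$, then (\ref{wb}) yields $j'\le Cj$ for some constant $C$. Since $j(\theta)=0$, Gronwall's lemma would give $j\equiv0$, which is false.\QED

Raising the level $\ell$ by $\delta$ has the same effect as replacing $f$ by $f(\cdot+\delta)$. The next lemma draws two consequences from this symmetry.

\begin{lemma}\label{l5}
For a.e.\ $\ell>\theta$,
\begin{equation}\label{russo}
j'(\ell)=-\int f'(u)\,q_\ell(u)\,du .
\end{equation}
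There is $C_1$, depending only on $A$ and $\lambda$, such that for $t\ge1$ and $|\ell'-\ell|\le t^{-1/2}$,
\begin{equation}\label{gir}
1+U_{\ell'}(t)\le C_1(1+U_\ell(t)),\qquad1+R_{\ell'}(t)\le C_1(1+R_\ell(t)).
\end{equation}
\end{lemma}

{\it Proof.} Let $\Lambda_\delta=\prod_if(u_i+\delta)/f(u_i)$, where the product is over the letters that arrive in $(0,t]$. Then
$$U_{\ell+\delta}(t)=\E[\Lambda_\delta I_\ell(t)],\qquad R_{\ell+\delta}(t)=\E[\Lambda_\delta Q_\ell(t)].$$
By (A) we may differentiate under the expectation at $\delta=0$. The Mecke formula and $\int f'=0$ give
$$\frac{\partial U_\ell(t)}{\partial\ell}=\int_0^t\!\!\int f'(u)\,\E D_{(s,u)}I_\ell(t)\,du\,ds .$$
Here $-\E D_{(s,u)}I_\ell(t)$ is the probability that a letter of importance $u$ arriving at time $s$ destroys an $\ell$-idle epoch by time $t$. For $\ell>\theta$ it tends to $q_\ell(u)$ as $s\to\infty$ and $t-s\to\infty$. Indeed, the letters above $\ell$ agree with those of the stationary system once that system has had an $\ell$-idle epoch. Integrate over $\ell$ in a compact subinterval of $(\theta,\infty)$, divide by $t$ and let $t\to\infty$. Dominated convergence gives (\ref{russo}).

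For $|\delta|\le t^{-1/2}\le1$,
$$\E\Lambda_\delta^2=\exp\Big(t\int\frac{(f(u+\delta)-f(u))^2}{f(u)}\,du\Big)\le\exp\big(\lambda(e^A-1)^2\big).$$
Restarting at each $\ell$-idle epoch gives $\E[I_\ell(t)(I_\ell(t)-1)]\le2U_\ell(t)^2$. Summing (\ref{nbu}) over $m,n\ge1$ gives $\E[Q_\ell(t)(Q_\ell(t)-1)]\le2R_\ell(t)^2$. Now (\ref{gir}) follows from the Cauchy--Schwarz inequality.\QED

\begin{lemma}\label{l6}
Put $d_k=h_{\theta+2g(2^k)}(2^k)$. If $\sum_{k\ge0}d_k<\infty$, then the $3/2$ law holds.
\end{lemma}

{\it Proof.} Call an epoch $b>0$ {\it low} if $L_b\le\theta+2g(b)$. The interval $(2^k,2^{k+1}]$ contains a low epoch with probability at most $d_k$. So for large $T$, with positive probability there is no low epoch after $T$. This event is increasing, and so is the event that $(0,T]$ contains no epoch. By the FKG inequality, the event $G$ that there is no low epoch has positive probability.

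Let $\theta<u<\theta+\eps/2$, so that $b_u<\infty$ a.s. If $b_u$ is not low, then $u+g(b_u)>\theta+2g(b_u)$. Hence $g(b_u)<\eps/2$, and the letter is answered at a priority below $\theta+\eps$. By (\ref{palm}),
$$j(\theta+\eps)\ge\P(G)\int_\theta^{\theta+\eps/2}f(u)\,du .$$
On the other hand, (\ref{russo}) gives $j'(\ell)\le A\sigma_\ell^2$. If $p$ were $0$, then Lemma \ref{l2} would give $j(\theta+\eps)=o(\eps)$. So $p>0$, and Theorem \ref{th1} applies.\QED

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $f$, $g$ and the exponents, but not on levels or times.

\vskip2mm
{\it Proof of i) of Theorem \ref{th2}.} Let $t\ge1$, $0<\eps\le1$ and $\ell=\theta+\eps$. Consider the letters of $X_0$ that are above $\theta$ and have age at most $t$. Those of importance greater than $\theta$ will all be answered. Any other one, of age $a$, has importance in $(\theta-g(a),\theta]$. By (O2), (\ref{cross}), (\ref{trunc}) and the assumption on $g$,
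$$R_\ell(t)\le\E(W\wedge t)+C_0\int_0^tg(a)\,da\le C\sqrt t .$$

Put $T=\eps^{-2}$. Since $j(\theta)=0$, (\ref{fs}) gives $U_\theta(T)\le R_\theta(T)$. Using both parts of (\ref{gir}), we get
$$Tj(\ell)\le U_\ell(T)\le C_1(1+R_\theta(T))\le C_1^2(1+R_\ell(\infty)).$$
So (\ref{hit2}) gives $h_\ell(t)\le C\eps^2\sqrt t/j(\ell)$. We also have $h_\ell(t)\le tj(\ell)$. Multiplying these two bounds removes $j(\ell)$ and yields
$$h_{\theta+\eps}(t)\le C\eps\,t^{3/4}.$$
This holds for $\eps=0$ as well. Hence $d_k\le Cg(2^k)2^{3k/4}$ for large $k$. These terms are summable, and Lemma \ref{l6} applies.\QED

{\it Proof of ii) of Theorem \ref{th2}.} Put $y_k=g(2^k)2^{k/2}$, so that $\sum_{k\ge0}y_k\le2\|g\|$. Let $f_0$ be the minimum of $f$ on $[u_c,u_c+1]$, and set
$$c_1=\min\Big\{1,\frac{f_0}{4C_1}\Big\},\qquad\kappa=\min\Big\{\frac14,\frac{c_1}{20C_0}\Big\}.$$
We show by induction that
\begin{equation}\label{ind}
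1+U_\theta(2^k)\ge c_12^{k/2},\qquad k\ge0 .
\end{equation}
Since $U_\ell$ increases with $\ell$, (\ref{hit}) and Lemma \ref{l4} show that (\ref{ind}) implies $d_k\le4C_0y_k/c_1$. Lemma \ref{l6} will then finish the proof.

The case $k=0$ is clear. Assume (\ref{ind}) for all indices below $k$. Then the probability of a low epoch in $(0,2^k]$ is at most
$$j(\theta+2g(0))+\sum_{i<k}d_i\le\frac{10C_0\|g\|}{c_1}\le\frac12 .$$
Put $\eps=2^{-k/2}$ and let $\theta<u<\theta+\eps/2$. If there is no such low epoch, then $g(b_u)\le\eps/2$. For $b_u\le2^k$ this was shown in Lemma \ref{l6}, and for $b_u>2^k$ it follows from $y_k\le1/2$. Thus (\ref{palm}) gives $j(\theta+\eps)\ge f_0\eps/4$. By (\ref{fs}) and (\ref{gir}),
$$\frac{f_0}4\,2^{k/2}\le U_{\theta+\eps}(2^k)\le C_1(1+U_\theta(2^k)).$$
This is (\ref{ind}) for the index $k$.\QED

{\it Proof of iii) of Theorem \ref{th2}.} By (\ref{old}),
$$d_k\le2^kj(\theta+2g(2^k))\le2^{k+1}\P(W>c2^{k\gamma}).$$
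If $\E(W^{1/\gamma})<\infty$, then $\sum d_k<\infty$, and the $3/2$ law holds by Lemma \ref{l6}. But then $\E(W^{1/2})=\infty$. This is a contradiction, because $1/\gamma\ge1/2$.\QED

For Theorem \ref{th3} we argue in the opposite direction, from the tail of $W$ to the growth of $j$. Assumption (B) is used only in the next lemma.

\begin{lemma}\label{l7}
Assume (A) and (B). Suppose that $\P(W>t)\ge c_2t^{-\beta}$ for $t\ge1$, where $c_2>0$ and $1/2\le\beta<6/11$. Then
$$j(\theta+\eps)\ge c\,\eps^{\beta/(6-11\beta)},\qquad0<\eps\le1 .$$
\end{lemma}

{\it Proof.} Let $\theta<\ell<\theta+1$. We have $q_\ell(u)=0$ for $u\le\ell-g(0)$, and $\ell>u_c$. So (\ref{russo}) and (B) give $j'(\ell)\ge A_0\bar q_\ell$ a.e.

Next we compare $\bar q_\ell$ with $q^*_\ell$. Let $\omega^*$ be $\omega$ with an extra epoch at $0$. Let $G$ be the event that $\omega^*$ and $\omega$ have different sets of $\ell$-idle epochs, so that $\P(G)=q_\ell^*$. Let $-\xi$ be the last epoch before $0$. Add to $\omega^*$ a letter that arrives in $(-\xi,0)$ and has importance greater than $L_0\vee(\theta+1)$. This letter takes the epoch $0$, and the $\ell$-idle epochs become those of $\omega$ again. On $G$, therefore, it changes the set of $\ell$-idle epochs. Counting added letters by the epoch at which they are answered, we get
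$$\bar q_\ell\ge\E(\xi\zeta;\,G),\qquad\text{where }\zeta=\int_{L_0\vee(\theta+1)}^\infty f(u)\,du .$$
By (\ref{top}) and (A), $\P(L_0\ge x)\le e^{Ag(0)}\int_x^\infty f$. Hence $\P(\zeta\le y)\le Cy$ for all $y>0$. Also $\P(\xi\le y)\le y$. So $\bar q_\ell\ge y^2(q_\ell^*-Cy)$ for all $y>0$, and therefore $\bar q_\ell\ge c(q_\ell^*)^3$. Since $\bar q_\ell\le1$, we conclude that $j'(\ell)\ge c\sigma_\ell^6$ a.e.

For $\ell$ near $\theta$, choose $t\ge1$ with $c_2t^{-\beta}=2j(\ell)$. Then (\ref{key}) gives $\sigma_\ell\ge cj(\ell)^{2-1/\beta}$. Thus $j'\ge cj^{12-6/\beta}$, that is, $(j^{6/\beta-11})'\ge c$ a.e.\ in a right neighbourhood of $\theta$. Integrating proves the claim for small $\eps$, and monotonicity extends it to $\eps\le1$.\QED

{\it Proof of i) of Theorem \ref{th3}.} Suppose that the conclusion fails. Then the $3/2$ law holds by Theorem \ref{th1}. Lemma \ref{l4}, and Lemma \ref{l7} with $\beta=1/2$, give
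\begin{equation}\label{lin}
j(\theta+\eps)\asymp\eps,\qquad0<\eps\le1 .
\end{equation}
We will deduce that $b_\theta<\infty$ a.s. This means that $S(T)\to0$. Then (\ref{der}) gives $j(\theta+\eps)=o(\eps)$, which contradicts (\ref{lin}).

First we estimate $U$. Delete from $X_0$ the letters that are not answered in $(0,t]$. This changes no reply in that interval. Deleting the remaining $N_t^-$ letters creates at most $N_t^-$ new $\ell$-idle epochs. Hence $U_\ell(t)\le tj(\ell)+16\sqrt t$. In the other direction, (\ref{fs}) and (\ref{gir}) give $C_1(1+U_\theta(t))\ge tj(\theta+t^{-1/2})$. So for $t\ge1$ and $0<\eps\le1$,
\begin{equation}\label{U}
c\sqrt t\le1+U_{\theta+\eps}(t)\le C(\sqrt t+\eps t).
\end{equation}
By (\ref{hit}) and (\ref{lin}),
\begin{equation}\label{h}
h_{\theta+\eps}(t)\asymp\eps\sqrt t,\qquad1\le t\le2\eps^{-2}.
\end{equation}

Put
$$t_k=2^k,\quad\eps_k=\min\{g(t_k)/2,\ t_k^{-1/2}\},\quad\ell_k=\theta+\eps_k,\quad x_k=\eps_k\sqrt{t_k}.$$
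Then $\ell_k\downarrow\theta$, and the divergence of the integral gives $\sum x_k=\infty$. Let $E_k$ be the event that each of $(-t_k,0]$ and $(0,t_k]$ contains an $\ell_k$-idle epoch.

The function $h=h_{\ell_k}$ is concave. Indeed, $h'(a)$ is the probability that $L_0\le\ell_k$ and that $(-a,0)$ has no $\ell_k$-idle epoch. So for $0<\delta<1$,
$$\P(E_k)=2h(t_k)-h(2t_k)\ge\frac{h(\delta t_k)-\delta h(t_k)}{1-\delta}.$$
Fixing $\delta$ small and using (\ref{h}), we get $\P(E_k)\asymp x_k$ for large $k$.

Now let $i<k$, and let $b$ be the first $\ell_k$-idle epoch after $-t_k$. By stationarity, for each $r\in(0,t_k]$,
$$\P(E_i\cap E_k)\le\P\big(b\le r,\ (r,r+t_i]\text{ contains an }\ell_i\text{-idle epoch}\big).$$
The epoch $b$ is also $\ell_i$-idle, so the letters above $\ell_i$ restart from the empty state at $b$. For a mailbox started empty at time $0$, the argument for (\ref{hit}) shows that $(s,s+t_i]$ contains an $\ell_i$-idle epoch with probability at most
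$$\frac{U_{\ell_i}(s+2t_i)-U_{\ell_i}(s)}{1+U_{\ell_i}(t_i)} .$$
The integral of the numerator over $0\le s\le2t_k$ is at most $2t_iU_{\ell_i}(3t_k)$. Average over $r$ and use the strong Markov property at $b$. By (\ref{U}) and (\ref{h}),
$$\P(E_i\cap E_k)\le\frac{h_{\ell_k}(2t_k)}{t_k}\cdot\frac{2t_iU_{\ell_i}(3t_k)}{1+U_{\ell_i}(t_i)}\le Cx_k\big(2^{(i-k)/2}+x_i\big).$$
Since $\sum\P(E_k)=\infty$, the Kochen--Stone lemma \cite{KS} gives
$$\P(E_k\text{ infinitely often})\ge\limsup_{n\to\infty}\frac{\big(\sum_{k\le n}\P(E_k)\big)^2}{\sum_{i,k\le n}\P(E_i\cap E_k)}>0 .$$

Let $B_r$ be the event that $(r,r+t_k]$ contains an $\ell_k$-idle epoch for infinitely many $k$. We have shown that $\P(B_0)>0$. For $r<r'$ we have $B_r\subset B_{r'}$ a.s., because the finitely many epochs in $(r,r']$ all have $L>\theta$. The two events have the same probability, so $B_0$ is a.s.\ invariant under time shifts. By ergodicity, $\P(B_0)=1$.

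On $B_0$ there are an index $k$ and an epoch $b\in(0,t_k]$ with $L_b\le\theta+g(t_k)/2<\theta+g(b)$. Hence $b_\theta<\infty$ a.s., as required.\QED

{\it Proof of ii) of Theorem \ref{th3}.} Suppose that the lower limit is positive for some $\beta<6/(11+2\gamma)$. We may assume that $\beta\ge1/2$. Lemma \ref{l7} gives $j(\theta+\eps)\ge c\eps^{v}$ with $v=\beta/(6-11\beta)$. The bound on $\beta$ says exactly that $2\gamma v<1$.

We use the following case of \cite[Proposition 3.1]{Wu}. If $F$ is a functional of a Poisson process of total intensity $m<\infty$, and $|D_zF|\le1$, then
$$\P(F-\E F>r)\le\exp\big(-\tfrac r2\log(1+r/m)\big),\qquad r>0 .$$
Take $\ell>\theta$, $F=-I_\ell(t)$, $m=(\lambda+1)t$ and $r=tj(\ell)/2$. By (\ref{fs}) we get $\P(I_\ell(t)=0)\le e^{-cj(\ell)^2t}$. Decomposing according to the last $\ell$-idle epoch before time $0$, we obtain
\begin{equation}\label{exp}
1-h_\ell(t)=j(\ell)\int_t^\infty\P(I_\ell(s)=0)\,ds\le\frac C{j(\ell)}\,e^{-cj(\ell)^2t}.
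\end{equation}

Choose $\delta\in(0,1)$ with $g(\delta a)\ge3g(a)$ for all large $a$. Up to age $\delta a$, a letter of importance $\theta-g(a)$ has priority greater than $\theta+g(a)$. It is therefore answered by that age if $(0,\delta a]$ contains a $(\theta+g(a))$-idle epoch. By (\ref{exp}), for large $a$,
$$S(a)\le1-h_{\theta+g(a)}(\delta a)\le Ca^{\gamma v}\exp(-ca^{1-2\gamma v}).$$
So $\int S<\infty$, which contradicts Lemma \ref{l4}.\QED

\end{document}
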